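# The quantum complexity of following a deforming hole in topological data analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer can decide whether a given hole of a clique complex persists, provided that the Laplacian is gapped and the hole is not exponentially deformed. We ask whether the second condition can be removed by following the hole through a filtration in which it changes only slightly at each step. The answer depends on the number of holes. We give a quantum algorithm whose cost is governed by the deformation of the hole *relative to the other holes*, and which runs in polynomial time when there is only one. With two holes the problem is $\mathsf{PP}$-complete, even for unweighted graphs with all Laplacians gapped. Deciding whether all initial holes survive such a filtration is $\mathsf{PSPACE}$-complete. So is deciding exact persistence between two gapped complexes with one hole each. The last result settles the complexity of gapped normalized persistence, which was known to be $\mathsf{BQP}_1$-hard.

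---

Topological data analysis (TDA) describes a data set by a growing sequence of simplicial complexes, called a filtration, and records how long each hole survives. A clique complex can have exponentially many simplices, yet a chain on it fits into one qubit per vertex. This has made TDA a candidate for exponential quantum speedups [2]. The most direct questions turned out to be too hard. Deciding whether a clique complex has a hole is $\mathsf{PSPACE}$-complete [6], and it is still $\mathsf{QMA}$-complete when the Laplacian has an inverse-polynomial gap [3–5, 7, 8].

Gyurik, Schmidhuber, King, Dunjko and Hayakawa [1] obtained a tractable problem by making the hole part of the input. Their Harmonic Persistence problem asks whether a harmonic cycle of one complex has a large projection onto the harmonic space of a larger, gapped complex. It is $\mathsf{BQP}_1$-hard and lies in $\mathsf{BQP}$, also for unweighted graphs [7]. As they point out, the algorithm misses a hole that survives but is deformed so much that this projection is exponentially small. They regard such holes as contrived. Two observations suggest a closer look.

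1. Exponential deformation requires no unusual topology. It already occurs when each vertex of a high-dimensional sphere acquires a duplicate (Section I B).
2. A filtration contains more than its two endpoints. A hole may change very little between consecutive complexes even though its total change is exponential.

It is therefore natural to ask: *if every complex is gapped and the hole changes only slightly at each step, can a quantum computer follow it to the end?* These resemble the hypotheses of adiabatic state preparation, so one might expect a positive answer.

**Contributions.** We call this problem Harmonic Tracking, and show that the answer is positive for one hole and negative for two, unless $\mathsf{BQP}=\mathsf{PP}$.

Our algorithm replaces the total deformation, which determines the cost in [1], by a relative deformation $\kappa$. This parameter is never larger, can be exponentially smaller, and equals $1$ when there is a single hole. With a second hole, a gapped filtration can amplify exponentially small amplitudes. Tracking then has the full power $\mathsf{PP}$ of postselected quantum computation [13].

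We also treat persistence in its exact, topological sense. For two gapped complexes, Xin [10] showed that estimating the fraction of surviving holes, a problem introduced in [9], is $\mathsf{BQP}_1$-hard. We show that it is $\mathsf{PSPACE}$-complete. Table I summarizes the results.

| Task | Further assumptions | Complexity | Reference |
|---|---|---|---|
| Existence of a hole | none | $\mathsf{QMA}$-complete | [7, 8] |
| Harmonic Persistence | large or negligible total overlap | $\mathsf{BQP}_1$-hard, in $\mathsf{BQP}$ | [1, 7] |
| Normalized persistence | none | $\mathsf{BQP}_1$-hard | [10] |
| Tracking a hole | small steps, two holes | $\mathsf{PP}$-complete | Theorem 1 |
| Tracking a hole | small steps, one hole or polynomial $\kappa$ | in $\mathsf{BQP}$ | Theorem 2 |
| Exact or normalized persistence | two complexes, one hole each | $\mathsf{PSPACE}$-complete | Theorem 3, Corollary 1 |
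| Survival of all holes | small steps | $\mathsf{PSPACE}$-complete | Theorem 4 |

*Table I. Problems on clique complexes with gapped Laplacians.*

**Organization.** Section I defines deformation and states the encoding behind all our hardness proofs. Section II treats Harmonic Tracking, and Section III treats the exact problems. Sections IV and V contain a discussion and a conclusion. The encoding is proved in the appendices.

## I. Preliminaries

### A. Harmonic representatives along a filtration

Throughout, $K_0\subseteq\dots\subseteq K_m$ are clique complexes of unweighted graphs on at most $n$ vertices, with $m\le\mathrm{poly}(n)$. We fix a degree $p\ge1$. Adding isolated vertices changes nothing in this degree, so the graphs may be given a common vertex set.

Chains have complex coefficients, and the oriented simplices form an orthonormal basis. We include the empty simplex. The chain complex of a join is then the tensor product of those of its factors, and its Laplacian is the sum of their Laplacians.

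The Laplacian is $\Delta_p=\partial_{p+1}\partial_{p+1}^\dagger+\partial_p^\dagger\partial_p$. We use the standard bounds $\|\partial\|\le\sqrt n$ and $\|\Delta_p\|\le n$. Its kernel is the harmonic space $\mathcal H_p$, whose dimension $\beta_p$ is the number of holes. We write $\gamma(A)$ for the smallest nonzero eigenvalue of a positive semidefinite operator $A$, with $\gamma(0)=\infty$. A filtration is *gapped* if $\gamma(\Delta_p^{K_t})\ge\gamma$ for all $t$, for a given $\gamma\ge1/\mathrm{poly}(n)$.

Let $P_t$ be the orthogonal projector onto $\mathcal H_p(K_t)\subseteq C_p(K_m)$. For a cycle $z$ of $K_t$, the vector $P_tz$ is the shortest cycle homologous to $z$ in $K_t$ [11]. Boundaries remain boundaries, so $P_tP_sz=P_tz$ for every cycle $z$ of $K_s$ and every $t\ge s$. In particular,

$$P_tP_{t-1}\cdots P_s=P_tP_s.\tag{1}$$

As in [1], an input hole is a *subset state*. This is the uniform superposition of a set of oriented simplices, described as a disjoint union of products of edge lists. Such a state can be prepared efficiently, and its coefficients can be computed in polynomial time.

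### B. Absolute and relative deformation

**Definition 1.** Let $h_0\in\mathcal H_p(K_0)$ be a unit vector and put $h_t=P_th_0$. The *retention* at step $t$ and the *relative deformation* are

$$r_t=\frac{\|h_t\|}{\|h_{t-1}\|},\qquad \kappa=\max_{0\le s\le t<m}\ \|P_tP_s\|\,\frac{\|h_s\|}{\|h_t\|},$$

whenever the denominators are nonzero.

The hole is alive in $K_t$ exactly when $h_t\neq0$. In that case $r_t$ is the overlap of two consecutive normalized representatives. The parameter $\kappa$ compares the shrinkage of our hole over an interval with that of the hole that shrinks least. Clearly $1\le\kappa\le1/\|h_{m-1}\|$.

By (1), measuring $P_1,\dots,P_t$ in turn succeeds with probability $\|h_t\|^2$, just as measuring $P_t$ alone does. Inserting more complexes therefore produces no Zeno effect.

**Example.** Let $K_0$ be the join of $p+1$ two-point sets, which is a $p$-sphere. At step $t$, give both points of the $t$-th pair an adjacent twin with the same neighbors. The harmonic cycle of that factor changes from $(a-b)/\sqrt2$ to $(a+a'-b-b')/2$. Every inclusion is a homotopy equivalence, every gap is at least $2$, and $\kappa=1$. Nevertheless $\|h_t\|=2^{-t/2}$.

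We call a filtration *well conditioned* if all nonzero singular values of each $P_tP_{t-1}$ are at least $1/\mathrm{poly}(n)$. This follows from a gap in the relative Laplacians, that is, the Laplacians of the quotient complexes $C(K_t)/C(K_{t-1})$.

**Lemma 1.** If the relative Laplacian of $(K_t,K_{t-1})$ in degree $p$ has gap at least $g$, then every nonzero singular value of $P_tP_{t-1}$ is at least $(1+\sqrt{n/g})^{-1}$.

*Proof.* Let $\mathcal N$ be the kernel of $P_t$ on $\mathcal H_p(K_{t-1})$. Take $z\in\mathcal H_p(K_{t-1})$ orthogonal to $\mathcal N$, and put $y=P_tz$. Since $y-z$ bounds in $K_t$, the part of $y$ outside $K_{t-1}$ is a relative boundary. Hence there is a chain $c$ with $\|c\|\le\|y\|/\sqrt g$ such that $y'=y-\partial c$ lies in $K_{t-1}$. The cycle $y'$ is homologous to $z$ in $K_t$, so $P_{t-1}y'-z\in\mathcal N$. Therefore $\|z\|\le\|P_{t-1}y'\|\le(1+\sqrt{n/g})\|y\|$. ∎

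When a step inserts a single edge, the relative Laplacian is the Laplacian of the link of that edge, shifted by two degrees.

### C. Encoding matrix products in filtrations

Fix a constant $B$ and a finite set of *gates*, by which we mean rational matrices on $O(1)$ qubits. Gates need not be unitary or invertible.

**Definition 2.** A gate sequence on $q$ logical qubits and some ancillas *implements* a matrix $A$ if its product $G$ satisfies $A=(I\otimes\langle0|)G(I\otimes|0\rangle)$, and every product of consecutive gates has norm at most $B$.

The next proposition realizes a long product of implemented matrices as the transport of holes. The product may be exponentially ill conditioned, while all spectral gaps remain inverse polynomial.

**Proposition 1.** Fix $\varepsilon\in(0,1)$. Suppose we are given implementations of matrices $A_1,\dots,A_k$ on $q$ qubits with $\|A_i\|\le\frac12$, a set $O\subseteq[q]$, and a string $\omega\in\{0,1\}^q$. Put

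$$\Gamma=\big[(I+A_k)\cdots(I+A_1)\big]^{-\mathsf T},$$

where $-\mathsf T$ denotes the inverse transpose. Let $Q_j$ project onto the strings whose first $j$ bits agree with $\omega$.

In polynomial time one can construct a degree $p$ and a gapped filtration $K_0\subseteq\dots\subseteq K_{\ell+q}$ of unweighted clique complexes. There is a linear isometry $x\mapsto\sigma_x$ from $\mathbb C^{2^q}$ into the $p$-cycles of $K_1$, and the following hold.

**(a)** $\mathcal H_p(K_0)$ consists of the $\sigma_x$ with $x$ supported on strings that vanish outside $O$. The cycle $\sigma_{|0\rangle}$ is an explicit subset state. Moreover, $\beta_p(K_t)=2^q$ for $1\le t\le\ell$, and $\beta_p(K_{\ell+j})=2^{q-j}$.

**(b)** $\|P_th\|\ge(1-\varepsilon)\|h\|$ for all $1\le t\le\ell$ and all $h\in\mathcal H_p(K_{t-1})$.

**(c)** There is a number $c\ge2^{-k}/\mathrm{poly}(n)$ such that, for all $x$ and all $0\le j\le q$,

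$$(1-\varepsilon)\,c\,\|Q_j\Gamma x\|\le\|P_{\ell+j}\sigma_x\|\le c\,\|Q_j\Gamma x\|.$$

The error in (c) is multiplicative, so the encoding preserves exact zeros and arbitrarily small amplitudes. The proof is in Appendices A and B.

## II. Quantum complexity of tracking a hole

### A. Problem definitions

**$\delta$-Harmonic Tracking**

**Input:** A filtration $K_0\subseteq\dots\subseteq K_m$, a degree $p$, and a subset state $h_0\in\mathcal H_p(K_0)$.

**Promises:**
1. The filtration is gapped.
2. $r_t\ge\delta$ for all $t<m$.
3. Either $r_m\ge2/3$ or $r_m\le1/3$.

**Output:** 1 if $r_m\ge2/3$, and 0 if $r_m\le1/3$.

For $m=1$ this is Harmonic Persistence with constant thresholds. In general it asks the same question about the hole in the shape it has reached just before the last step.

**Theorem 1.** For every constant $\delta\in(0,1)$, $\delta$-Harmonic Tracking is $\mathsf{PP}$-complete, even if $\beta_p(K_t)\le2$ for all $t$. With the same bound on $\beta_p$, it remains $\mathsf{NQP}$-hard under the further promise that either $r_m\ge\delta$ or the hole is exactly a boundary in $K_m$.

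Recall that $\mathsf{NQP}=\mathsf{coC_=P}$ contains $\mathsf{NP}$ [15]. It is thus $\mathsf{NP}$-hard to distinguish a hole that dies from one that keeps 99% of its norm at every step.

**Theorem 2.** Given an upper bound $\kappa$ on the relative deformation, a quantum algorithm solves $\delta$-Harmonic Tracking in time $\mathrm{poly}(n,1/\delta,\kappa)$. In particular, for $\delta\ge1/\mathrm{poly}(n)$ the problem is in $\mathsf{BQP}$ if $\beta_p(K_t)=1$ for all $t<m$.

### B. Proof of Theorem 1

A $\mathsf{GapP}$ function is a difference of two $\#\mathsf P$ functions. We use the following facts [14, 15].

- $\mathsf{GapP}$ contains the polynomial-time computable integer functions, and is closed under uniform exponential sums and polynomial products.
- A language in $\mathsf{PP}$ has a $\mathsf{GapP}$ function that is at least $1$ on yes-instances and at most $-1$ on no-instances.
- A language in $\mathsf{NQP}$ has a $\mathsf{GapP}$ function that is nonzero exactly on yes-instances.

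With two holes we have only one logical qubit, and every factor $I+A_i$ must be well conditioned. The Euclidean algorithm lets us evaluate a rational function within these limits.

**Lemma 2.** Let $a$ be the value of a fixed $\mathsf{GapP}$ function on a given input, and let $u,v\in\mathbb Z[z]$ be given coprime polynomials. In polynomial time one can implement one-qubit matrices $A_1,\dots,A_k$ of norm at most $\frac12$ such that $\Gamma|0\rangle$ is a nonzero multiple of $u(a)|0\rangle+v(a)|1\rangle$.

*Proof.* Call $\theta$ a *circuit number* if $|\theta|\le\frac12$ and

$$\theta=2^{-j}\sum_{y\in\{0,1\}^j}(-1)^{f(y)}$$

for a known Boolean circuit $f$. We may take $j$ even. Every explicit dyadic number in $[-\frac12,\frac12]$ is a circuit number. Every $\mathsf{GapP}$ value is a known power of two times a circuit number.

Let $E$ be one of the four matrix units $|i\rangle\langle i'|$. To implement $\theta E$, apply $E$ to the logical qubit and $H^{\otimes j}(-1)^fH^{\otimes j}$ to ancillas. The latter uses only the rational orthogonal gates $H\otimes H$, $X$, $Z$ and Toffoli. We may therefore use any factor $I+\theta E$.

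These factors generate $\mathrm{diag}(\alpha,1)$, up to a scalar, for each positive integer $\alpha$. Indeed, write $\alpha=2^e(1+\theta)$ with $-\frac12<\theta\le0$. Then

$$\mathrm{diag}(\alpha,1)=2^e\,\mathrm{diag}(1+\theta,1)\,\mathrm{diag}(1,\tfrac12)^e.$$

The same holds for $\mathrm{diag}(1,\alpha)$.

Next, let $g\in\mathbb Q[z]$ be explicit. Clearing denominators gives $g(a)=(\alpha/\beta)\theta$, with known positive integers $\alpha,\beta$ and a circuit number $\theta$. For $E=|0\rangle\langle1|$ we have

$$\mathrm{diag}(\alpha,\beta)\,(I+\theta E)\,\mathrm{diag}(\beta,\alpha)=\alpha\beta\,(I+g(a)E).$$

Exchanging $\alpha$ and $\beta$ handles $E=|1\rangle\langle0|$. Thus both shears with entry $g(a)$ are, up to scalars, products of polynomially many factors.

Finally, run the Euclidean algorithm on $(u,v)$ over $\mathbb Q[z]$. Each division is a shear. After at most two further shears, the pair becomes $(c_0,0)$ with $c_0\in\mathbb Q\setminus\{0\}$. The quotients have polynomial bit length and are computed in polynomial time [17, Ch. 6]. Reversing the steps and substituting $z=a$ gives a product of shears $S_r\cdots S_1$ that maps $|0\rangle$ to $(u(a)|0\rangle+v(a)|1\rangle)/c_0$. Each $S_i^{-\mathsf T}$ is again a shear. Choose the factors so that their product is proportional to $S_r^{-\mathsf T}\cdots S_1^{-\mathsf T}$. Then $\Gamma$ is proportional to $S_r\cdots S_1$. ∎

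**Proposition 2.** The two hardness statements of Theorem 1 hold.

*Proof.* Apply Proposition 1 to the matrices of Lemma 2, with $q=1$, $O=\emptyset$, $\omega=0$ and $\varepsilon<\min(1-\delta,\frac1{10})$. Put $m=\ell+1$ and $h_0=\sigma_{|0\rangle}$. By (a) there are never more than two holes, and by (b) we have $r_t\ge\delta$ for $t<m$. Part (c) with $j=0$ and $j=1$ gives

$$(1-\varepsilon)\rho\le r_m\le\frac{\rho}{1-\varepsilon},\qquad\text{where}\quad\rho=\frac{|u(a)|}{\sqrt{u(a)^2+v(a)^2}}.\tag{2}$$

For a language in $\mathsf{PP}$ we must find the sign of $a$, where $1\le|a|\le2^b$. We use Newman's polynomials, as in [16]:

$$u(z)=\prod_{i=0}^b(z+2^i)^2,\qquad v(z)=\prod_{i=0}^b(z-2^i)^2.$$

They have no common root. If $a\ge1$, every ratio $|a-2^i|/(a+2^i)$ is at most $1$, and the ratio with $2^i\le a<2^{i+1}$ is at most $\frac13$. Thus $v(a)\le u(a)/9$ and $\rho>0.99$. By symmetry, $a\le-1$ gives $\rho\le\frac19$. By (2), $r_m\ge\frac23$ in the first case and $r_m\le\frac13$ in the second.

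For a language in $\mathsf{NQP}$, take $u(z)=\Lambda z$ and $v(z)=1$, with $\Lambda$ a large integer constant. If $a=0$, then (2) gives $r_m=0$, so the hole is a boundary. Otherwise $|a|\ge1$, and $r_m\ge\max(\delta,\frac23)$ once $\Lambda$ is large enough. ∎

**Proposition 3.** $\delta$-Harmonic Tracking is in $\mathsf{PP}$.

*Proof.* Put $a_t=\langle h_0|(I-\Delta_p^{K_t}/n)^d|h_0\rangle$. The gap gives

$$\big|a_t-\|h_t\|^2\big|\le(1-\gamma/n)^d\le\delta^{2m}/100$$

for a suitable polynomial $d$. Also $\|h_{m-1}\|^2\ge\delta^{2m}$. The quantity $4r_m^2-1$ is at least $\frac79$ on yes-instances and at most $-\frac59$ on no-instances. Hence the sign of $4a_m-a_{m-1}$ decides the problem.

Let $S$ be the support of $h_0$. Expanding the matrix power writes $|S|n^da_t$ as an exponential sum of polynomial-time computable integers. The required sign is therefore that of a $\mathsf{GapP}$ function. ∎

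### C. Proof of Theorem 2

We use two standard consequences of quantum singular value transformation [19].

- The kernel projector of an efficiently computable sparse positive semidefinite matrix, with polynomial norm and inverse-polynomial gap, can be block-encoded in polynomial time.
- Given a block-encoding of $L/\alpha$, a bound $\|L^{-1}\|\le\Lambda$ and a circuit preparing $b$, the state proportional to $L^{-1}b$ can be prepared with $\mathrm{poly}(\alpha\Lambda)$ calls.

Both costs are polylogarithmic in the inverse error, so we make these errors negligible. The first fact applies to each $P_t$, after extending $\Delta_p^{K_t}$ by the identity on strings that are not $p$-simplices of $K_t$.

The algorithm learns the retentions one at a time and divides them out. Let $t<m$, and suppose it has estimates $\tilde r_1,\dots,\tilde r_t$ with $|\ln(\tilde r_s/r_s)|\le1/(2m)$. Any product of distinct estimates is then within a factor $2$ of its true value. On a clock with values $0,\dots,t$, define

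$$L=I-\sum_{s=1}^t\tilde r_s^{-1}\,|s\rangle\langle s-1|\otimes P_sP_{s-1}.$$

This operator has a block-encoding with $\alpha=O(m/\delta)$. Its inverse is block lower triangular, with identities on the diagonal. By (1), the block in position $(s',s)$ with $s'>s$ is

$$(\tilde r_{s+1}\cdots\tilde r_{s'})^{-1}P_{s'}P_s.$$

Since $r_{s+1}\cdots r_{s'}=\|h_{s'}\|/\|h_s\|$, this block has norm at most $2\kappa$. Hence $\|L^{-1}\|\le2\kappa m$, and we can prepare the state proportional to

$$L^{-1}\big(|0\rangle\otimes h_0\big)=\sum_{s=0}^t|s\rangle\otimes\frac{h_s}{\tilde r_1\cdots\tilde r_s}.$$

Each summand has norm between $\frac12$ and $2$. Measuring the clock therefore gives $t$ with probability at least $1/(16m)$, and leaves the state $h_t/\|h_t\|$.

Measuring $P_{t+1}$ on this state succeeds with probability $r_{t+1}^2$. If $t+1<m$, then $\mathrm{poly}(m,1/\delta)$ repetitions give the next estimate, with failure probability at most $1/(10m)$. If $t+1=m$, they decide the problem. Only classical numbers pass from one round to the next, so the costs of the rounds add.

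Finally, if $\beta_p(K_s)=1$, then $h_s$ spans the range of $P_s$, and $\|P_tP_s\|=\|h_t\|/\|h_s\|$. So $\kappa=1$ when there is a single hole. ∎

*Remark.* We also have $\kappa=1$ if a group of symmetries of the filtration acts irreducibly on each harmonic space. By Schur's lemma, $P_sP_tP_s$ is then a multiple of $P_s$.

## III. Exact persistence

We now turn to two questions about the induced map on homology. The first drops every assumption on the overlaps of the given hole. The second keeps the steps small, but asks about all holes at once.

### A. Problem definitions

**Exact Persistence**

**Input:** As for Harmonic Tracking.

**Promise:** The filtration is gapped.

**Output:** 1 if $h_m\ne0$, and 0 otherwise.

**$\delta$-Uniform Persistence**

**Input:** A filtration $K_0\subseteq\dots\subseteq K_m$ and a degree $p$.

**Promises:**
1. The filtration is gapped.
2. $\|P_th\|\ge\delta\|h\|$ for all $t<m$ and all $h\in\mathcal H_p(K_{t-1})$.
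3. Either $r_m\ge\delta$ for every unit vector $h_0\in\mathcal H_p(K_0)$, or $r_m=0$ for some such vector.

**Output:** 1 in the first case, and 0 in the second.

**Theorem 3.** Exact Persistence is $\mathsf{PSPACE}$-complete, even for $m=1$ and $\beta_p(K_0)=\beta_p(K_1)=1$. On well-conditioned filtrations, it is in $\mathsf{BQP}$ if all $\beta_p(K_t)\le1$, and it is $\mathsf{PSPACE}$-complete if all $\beta_p(K_t)\le2$.

**Theorem 4.** For every constant $\delta\in(0,1)$, $\delta$-Uniform Persistence is $\mathsf{PSPACE}$-complete.

The *normalized persistence* of $K_0\subseteq K_1$ is the rank of $H_p(K_0)\to H_p(K_1)$ divided by $\beta_p(K_0)>0$. Its gapped decision version [10, Def. 2.1] asks whether this fraction is at least $\frac34$ or at most $\frac18$, given that both complexes are gapped.

**Corollary 1.** Gapped normalized persistence is $\mathsf{PSPACE}$-complete.

### B. Proof of Theorem 3 and Corollary 1

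**Containment.** Whether a cycle bounds is decided by comparing the ranks of two integer matrices. Likewise, the rank of $H_p(K_0)\to H_p(K_m)$ equals

$$\dim\ker\partial_p^{K_0}-\operatorname{rank}\partial_{p+1}^{K_m}+\operatorname{rank}\partial_{p+1}^{(K_m,K_0)}.$$

All these matrices have exponential size and polynomial-time computable entries. Rank is in uniform $\mathsf{NC}$ [24], so their ranks are computable in polynomial space. This proves every $\mathsf{PSPACE}$ containment in this section.

In a well-conditioned filtration with at most one hole, each retention is either zero or inverse polynomial. Moreover, $\kappa=1$ as long as the hole lives. The algorithm of Theorem 2 therefore finds the first step with $r_t=0$, if there is one.

**Hardness.** We encode a computation by its successor matrix.

**Lemma 3.** For each language in $\mathsf{PSPACE}$ there is an integer $d$ with the following property. Given an input, one can implement in polynomial time a $0/1$ matrix $F$ on $q\ge2$ qubits, with $\|F\|\le d$, such that for $\omega=0\cdots01$:

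- on yes-instances, $\langle0|F^j|\omega\rangle=1$ for some $j$, and $I-F$ is singular;
- on no-instances, $\langle0|F^j|\omega\rangle=0$ for all $j$, and $\|(I-F)^{-1}\|\le2^q$.

*Proof.* Take a deterministic polynomial-space machine that, upon acceptance, clears its tape and idles in a fixed configuration. Add a binary step counter long enough to outlast the computation.

Let $f$ map each valid configuration whose counter is not full to its successor. Let it map the accepting configuration with full counter to the initial configuration. Leave $f$ undefined elsewhere. Relabel these two special configurations as $0$ and $\omega$, respectively. Put $F|x\rangle=|f(x)\rangle$, or $F|x\rangle=0$ if $f(x)$ is undefined.

Each string has at most $d=O(1)$ preimages, which can be listed efficiently. In particular, $\|F\|\le d$. Let $i(x)$ be the position of $x$ in the list of preimages of $f(x)$. The map $x\mapsto(f(x),i(x))$ and its inverse are efficiently computable, so a reversible circuit computes it in place with clean ancillas [23]. To implement $F$, test membership in the domain on an ancilla and project. Then run this circuit, and apply $|0\rangle(\langle0|+\langle1|)$ to each of the $O(1)$ qubits holding $i(x)$.

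The counter increases along every arrow except $0\mapsto\omega$, so every cycle of $f$ uses that arrow. On yes-instances such a cycle exists, and $F$ fixes its indicator vector. On no-instances $0$ is not reachable from $\omega$, and $f$ has no cycle. Then $F$ is nilpotent and $(I-F)^{-1}=\sum_jF^j$ is a $0/1$ matrix, whose norm is at most $2^q$. ∎

Apply Proposition 1 with $k=1$, $A_1=-F/(2d)$, $O=\emptyset$, $\varepsilon=\frac12$ and this $\omega$. Put $h_0=\sigma_{|0\rangle}$. We have

$$\Gamma^{\mathsf T}=\sum_{j\ge0}(2d)^{-j}F^j,\qquad \|Q_q\Gamma|0\rangle\|=\sum_{j\ge0}(2d)^{-j}\langle0|F^j|\omega\rangle.$$

All terms are nonnegative. By (c), the hole survives in $K_{\ell+q}$ exactly on yes-instances. By (a), both $K_0$ and $K_{\ell+q}$ have one hole. This pair proves the first claim of Theorem 3. Its normalized persistence is $1$ or $0$, which proves Corollary 1.

For the last claim, use the three complexes $K_0\subseteq K_{\ell+q-1}\subseteq K_{\ell+q}$. Their Betti numbers are $1,2,1$, so both steps have rank at most one, and it suffices to bound their norms from below. The first step has norm at least $c/2\ge1/\mathrm{poly}(n)$, because $\|Q_{q-1}\Gamma|0\rangle\|\ge\langle0|\Gamma|0\rangle\ge1$. The second has norm at least $\frac12$, by (c) applied to $x=\Gamma^{-1}|\omega\rangle$. ∎

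### C. Proof of Theorem 4

Take $F$ from Lemma 3, and place one extra logical qubit in front of its $q$ qubits. Use the matrices

$$A_1=-\frac{|0\rangle\langle1|\otimes I}{2d},\qquad A_2=\frac{|0\rangle\langle1|\otimes F}{2d},\qquad A_3=\dots=A_{e+2}=-\frac{|1\rangle\langle1|\otimes I}{2}.$$

Since $A_2A_1=0$, direct multiplication gives

$$\Gamma\big(|0\rangle\otimes x\big)=|0\rangle\otimes x+|1\rangle\otimes x',\qquad x'=\frac{2^e}{2d}(I-F)^{\mathsf T}x.$$

Apply Proposition 1 with $O$ the last $q$ qubits, a string $\omega$ whose first bit is $1$, and $\varepsilon<1-\delta$. Stop the filtration at $m=\ell+1$. The second promise holds by (b). By (a), the holes of $K_0$ are the cycles $\sigma_{|0\rangle\otimes x}$. By (c), the last retention of such a hole is within a factor $1-\varepsilon$ of

$$\frac{\|x'\|}{\sqrt{\|x\|^2+\|x'\|^2}}.$$

On yes-instances, some $x\ne0$ has $x'=0$, and that hole dies. On no-instances, $\|x'\|\ge2^{e-q}\|x\|/(2d)$ for all $x$. A suitable $e=q+O(1)$ then gives $r_m\ge\delta$ for every hole. Since $\mathsf{PSPACE}$ is closed under complement, the theorem follows. ∎

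## IV. Discussion

### A. Why one hole differs from two

Adiabatic evolution carries one harmonic space to the next by a unitary map. Inclusion of complexes carries it by $P_tP_{t-1}$, which also rescales. On a line the two differ by a scalar, and normalization removes the difference. On a plane, small differences in scaling can accumulate until one direction is exponentially suppressed. This acts as postselection, and Proposition 1 shows that it can occur while every gap stays open. Theorems 1 and 4 accordingly parallel the identities $\mathsf{PostBQP}=\mathsf{PP}$ [13] and $\mathsf{PostQMA}=\mathsf{PSPACE}$ [25].

Quantum algorithms for persistent Betti numbers and normalized persistence depend on overlap parameters in addition to Laplacian gaps [9, 28]. Theorem 3 and Corollary 1 show that, for the exact persistent Betti number and for normalized persistence, some such assumption is necessary unless $\mathsf{BQP}=\mathsf{PSPACE}$.

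### B. Related works

Appendix A uses the qubit register of [3, 4] and the relative filling argument and vertex replication of Hayakawa [7]. From Xin [10] it takes the quotient description of nested constraints and the use of a single selected cycle as a guard. In those constructions the register is fixed, so added constraints only shrink the logical kernel. Here the register grows too, which lets a kernel of constant dimension keep moving. Exponentially ill-conditioned cycles in explicitly listed complexes appear in [12].

The one-hole case of Theorem 2 is close to adiabatic state generation [22]. Writing an evolution as a single linear system is standard for differential equations [20]. Amplifying after each step instead, as in [21], has a cost governed by $\prod_{t<m}\|P_tP_{t-1}\|/\|h_{m-1}\|$. This can be exponentially larger than $\kappa$. For instance, thicken two disjoint copies of the sphere in Section I B alternately, and follow the first. Then every $\|P_tP_{t-1}\|$ equals $1$, while $\kappa\le\sqrt2$.

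Proposition 3 uses the power method, as in the $\mathsf{PP}$ bound for precise energies of gapped Hamiltonians [18]. History states of non-unitary circuits were studied in [26]. Geometric amplitudes along an exponentially long counter, which appear in Section III B, were used in [27] to amplify completeness.

### C. Future work

Our hardness results are worst-case statements. They do not decide the conjecture of [1] about random Vietoris–Rips complexes. Theorem 2 suggests that $\kappa$, rather than the total overlap, is the quantity to estimate in such models.

The exact version in Theorem 1 lies between $\mathsf{NQP}$ and $\mathsf{PP}$, and we do not know a class for which it is complete. Our hard filtrations also insert many edges per step. It is open whether two holes suffice when edges arrive one at a time.

## V. Conclusion

Exponential deformation does not by itself prevent a quantum computer from following a hole. In a gapped filtration with small steps, the hole can be followed at a cost polynomial in its relative deformation, and hence efficiently when it is the only hole. A second hole makes tracking $\mathsf{PP}$-complete. Asking about all holes at once, or dropping the overlap assumptions, makes persistence $\mathsf{PSPACE}$-complete despite the gaps.

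## Appendix A: Clique complexes for growing constraint systems

Fix a finite list of nonzero integer vectors on $O(1)$ qubits. A *constraint* $\phi$ is one of these vectors placed on some of $N$ qubits.

A *growing system* consists of increasing sets $O_t\subseteq[N]$ of *open* qubits and increasing sets $\Phi_t$ of constraints. We require that every string in the support of a constraint in $\Phi_t$ has its ones in $O_t$. Let $V_t$ be spanned by the strings that vanish outside $O_t$. The operator

$$H_t=\sum_{\phi\in\Phi_t}|\phi\rangle\langle\phi|\otimes I$$

preserves $V_t$, and we regard it as acting there. Let $\Pi_t$ project onto its kernel.

**Lemma 4.** Fix $\eta\in(0,1)$. From a growing system one can construct in polynomial time a filtration of unweighted clique complexes $K_t$ with the following properties. For $p=2N-1$ there is an isometry $J$, independent of $t$, that maps $V_t$ into the $p$-cycles of $K_t$, and:

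1. $J$ induces an isomorphism $V_t/\operatorname{im}H_t\cong H_p(K_t)$.
2. $(1-\eta)\|\Pi_tv\|\le\|P_tJv\|\le\|\Pi_tv\|$ for all $v\in V_t$.
3. $\gamma(\Delta_p^{K_t})\ge\min(1,\gamma(H_t))/\mathrm{poly}(n)$.

Moreover, $J|0\rangle$ is an explicit subset state, and $\mathcal H_p(K_0)=JV_0$ if $\Phi_0$ is empty.

*Proof.* We first build weighted complexes $X_t$, and remove the weights at the end.

*Register.* An open qubit is represented by two 4-cycles, labelled $0$ and $1$, that share a vertex. A closed qubit has only the cycle labelled $0$. Let $R_t$ be the join of these $N$ graphs. Let $J$ send a string to the join of the corresponding normalized cycles. By the join formula, $R_t$ has dimension $p$ and no reduced homology below degree $p$. Its space of $p$-cycles is $JV_t$. Its nonzero Laplacian eigenvalues, in all degrees, are bounded below by an absolute constant.

*Gadgets.* Let $\phi$ act on $k$ qubits. Form the join $R_\phi$ of $k$ factors, using only the cycle $0$ on those qubits where $\phi$ never takes the value $1$. Let $V_\phi$ be the corresponding span of strings. The complex $R_\phi$ is homotopy equivalent to a wedge of spheres of dimension $2k-1$. By the Hurewicz theorem and simplicial approximation, the integer cycle $2^kJ\phi$ is represented by a simplicial map from a triangulated sphere. Attach the simplicial mapping cylinder of this map, and cone off the sphere [30, Sec. 2.C]. Call the result $Y'$.

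Now subdivide $Y'$ barycentrically relative to $R_\phi$. That is, keep $R_\phi$ and add a *private* vertex for each simplex of $Y'$ outside $R_\phi$. Join two private vertices if their simplices are nested. Join a private vertex to each vertex of $R_\phi$ in its simplex. Since $R_\phi$ is a clique complex, the subdivision $Y_\phi$ is exactly the clique complex of this graph, and $R_\phi$ is an induced subcomplex.

The relative homology of $(Y_\phi,R_\phi)$ is one-dimensional. It is generated by a $2k$-chain $f_\phi$ with $\partial f_\phi=J\phi$. Only finitely many gadgets are needed, so they can be built into the reduction.

*Assembly.* For each $\phi\in\Phi_t$, attach a copy of $Y_\phi$ to $R_t$. Join its private vertices to all of $R_t^\phi$, the register on the qubits on which $\phi$ does not act. Put no edges between private vertices of different gadgets. The resulting clique complexes $X_t$ are nested, and

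$$C(X_t)/C(R_t)=\bigoplus_{\phi\in\Phi_t}\big(C(Y_\phi)/C(R_\phi)\big)\otimes C(R_t^\phi).\tag{A1}$$

Give register vertices weight $1$ and private vertices weight $\lambda$, where $1/\lambda\ge2$ is an integer. In orthonormal coordinates, the weighted boundary of [1, 4] is $D^{-1}\partial D$, where $D$ multiplies a simplex by the product of its vertex weights. Note that $D$ is the identity on the register.

*Homology.* By (A1), the relative homology is concentrated in degree $p+1$. It is spanned by the chains $D^{-1}f_\phi*Jy$, whose boundaries are $J(\phi\otimes y)$. Define $A$ by $A(y_\phi)_\phi=\sum_\phi\phi\otimes y_\phi$, so that $AA^\dagger=H_t$. The long exact sequence of the pair gives $H_p(X_t)\cong V_t/\operatorname{im}A=V_t/\operatorname{im}H_t$. This proves item 1.

*Norms.* The cycle $Jv$ is homologous to $J\Pi_tv$, which gives the upper bound in item 2.

For the lower bound we extend kernel vectors to cocycles. Work first with unit weights, and let $x\in V_\phi$ be orthogonal to $\phi$. The coboundary of $Jx$ in $Y_\phi$ is a relative cocycle. Its pairing with $f_\phi$ is $\langle x,\phi\rangle=0$, so it is a relative coboundary. Hence there is a fixed linear map $E_\phi$, with values supported outside $R_\phi$, such that $Jx+E_\phi x$ is a cocycle of $Y_\phi$.

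Now let $u\in\ker H_t$ be a unit vector. Let $u_\phi$ be obtained from $u$ by projecting the qubits of $\phi$ onto $V_\phi$. Then $(\langle\phi|\otimes I)u_\phi=0$, so we may define

$$\xi=Ju+D\sum_{\phi\in\Phi_t}(E_\phi\otimes J)u_\phi.$$

On $Y_\phi*R_t^\phi$ this restricts to $D\big((J+E_\phi)\otimes J\big)u_\phi$, which is a weighted cocycle. Every $(p+1)$-simplex lies in one of these subcomplexes. So $\xi$ is orthogonal to all boundaries of $X_t$.

The summands have disjoint supports, and $D$ contributes a factor of at most $\lambda$ outside the register. Thus $\|\xi\|^2\le1+O(\lambda^2|\Phi_t|)$. Choose an inverse-polynomial $\lambda$, the same for all $t$, such that $\|\xi\|\le1/(1-\eta)$. Then

$$|\langle u,v\rangle|=|\langle\xi,Jv\rangle|=|\langle\xi,P_tJv\rangle|\le\frac{\|P_tJv\|}{1-\eta}.$$

Maximizing over $u$ proves item 2.

*Gap.* It suffices to fill every boundary $b$ of degree $p$ or $p-1$ by a chain of norm at most $\mathrm{poly}(n)\max(1,\gamma(H_t)^{-1/2})\|b\|$. This bounds the nonzero singular values of $\partial_{p+1}$ and $\partial_p$ from below.

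Each gadget has constant size, and $D$ has condition number $\lambda^{-O(1)}$ on it. By (A1) and the join formula, the nonzero singular values of the relative boundary are at least $\lambda^{O(1)}$. The part of $b$ outside $R_t$ is a relative boundary. So there is a chain $c$ of norm at most $\lambda^{-O(1)}\|b\|$ such that $b'=b-\partial c$ lies in $R_t$, and $\|b'\|\le\mathrm{poly}(n)\|b\|$.

In degree $p-1$, the cycle $b'$ has a filling in $R_t$ of norm $O(\|b'\|)$. In degree $p$, item 1 gives $b'=JAy$ with $\|y\|\le\gamma(H_t)^{-1/2}\|b'\|$. Then $\sum_\phi D^{-1}f_\phi*Jy_\phi$ fills $b'$ and has norm at most $\lambda^{-O(1)}\|y\|$. This proves item 3.

*Removing weights.* Replace each register vertex by a clique of $\lambda^{-2}$ twins, and call the resulting unweighted complex $K_t$. Let $U$ send each simplex to the normalized sum of its lifts that use one twin per vertex. Then $U$ is an isometry that maps cycles to cycles, and it does not depend on $t$.

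Hayakawa's replication theorem [7, Thm. 3.4], in the form recorded in [10, Sec. 6], states that $\Delta^{K_t}U=\lambda^{-2}U\Delta^{X_t}$, and that $\Delta^{K_t}\succeq I$ on the orthogonal complement of the range of $U$. Replacing $J$ by $UJ$ therefore preserves items 1–3. The vector $UJ|0\rangle$ is a product of uniform superpositions of edges. If $\Phi_0$ is empty, then $X_0=R_0$, and the harmonic space of $K_0$ is $UJV_0$. ∎

## Appendix B: Proof of Proposition 1

Choose a rational constant $0<\eta\le\varepsilon/2$. Implied constants may depend on $\eta$, $B$ and the gate set.

**The gate sequence.** Add one flag ancilla. Let $\mathcal L\cong\mathbb C^{2^q}$ be the space of work states in which all ancillas are zero. Stage $i$ consists of four parts:

1. Apply $(|0\rangle+|1\rangle)\langle0|$ to the flag.
2. Run the implementation of $A_i$, controlled on the flag.
3. Project each of the other ancillas onto $|0\rangle$.
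4. Apply $2|0\rangle(\langle0|+\langle1|)$ to the flag.

On $\mathcal L$ this acts as $2(I+A_i)$, whose inverse has norm at most $1$. Put one extra gate $\eta I$ at the start of the first stage, and write $M_i$ for the action of stage $i$ on $\mathcal L$. Then:

- **(S1)** Every product of consecutive gates within a stage has norm $O(1)$.
- **(S2)** The product of a whole stage maps every work state into $\mathcal L$.
- **(S3)** $\|(M_j\cdots M_i)^{-1}\|=O(1)$ for all $i\le j$.

The total action $M=M_k\cdots M_1$ satisfies $M^{-\mathsf T}=\Gamma/(\eta2^k)$.

We now pad the stages with identity gates, which preserves (S1)–(S3). Write $G_1,\dots,G_T$ for the padded sequence, and $y_s=G_s\cdots G_1y$ for $y\in\mathcal L$.

Let $C$ bound the norms of the gates, and insert $\lceil C^2/\eta^2\rceil$ identities after every gate. Then

$$\|y_t\|^2\le\eta^2\sum_{s<t}\|y_s\|^2\qquad(t\ge1).\tag{B1}$$

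Indeed, $y_t=\eta y_0$ at the first gate and throughout the run of identities after it. Every later $y_t$ has norm at most $C$ times that of the vector repeated throughout the preceding run.

By (S1) and (S3), every $y_s$ has norm $O(\|My\|)$. Append $W$ more identities to the last stage, where $W$ is a large constant times the length so far. Then

$$W\|My\|^2\le\sum_{s=0}^T\|y_s\|^2\le(1+\eta^2)\,W\|My\|^2.\tag{B2}$$

**The growing system.** We use a unary clock [29] on qubits $c_1,\dots,c_{T+1}$. Its legal states are $|s\rangle=|1^s0^{T+1-s}\rangle$. The last clock qubit is never opened.

- At level $0$, only the logical qubits in $O$ are open, and there are no constraints.
- At level $1$, open all work qubits. Add the constraint $|0\rangle_{c_1}|1\rangle_a$ for every ancilla $a$.
- At level $t+1$, for $1\le t\le T$, open $c_t$. If $t>1$, add $|01\rangle$ on $c_{t-1}c_t$. For each basis string $z$ on the support of $G_t$, add a fixed positive integer multiple, clearing denominators, of
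$$|110\rangle\otimes|z\rangle-|100\rangle\otimes G_t^{\mathsf T}|z\rangle.$$
The three clock qubits are $c_{t-1}c_tc_{t+1}$, with the first omitted when $t=1$.
- Put $\ell=T+1$. At level $\ell+j$, add $|1\rangle_{c_T}|1-\omega_j\rangle_j$, where the second factor is on logical qubit $j$.

Each constraint has its ones on open qubits, as Appendix A requires.

The legal clock states span an invariant subspace, and its complement has energy at least $1$. For a legal state $\sum_{s\le t}|s\rangle\otimes\psi_s$, the energy is at least

$$\operatorname{dist}(\psi_0,\mathcal L)^2+\sum_{s=1}^t\|\psi_s-G_s\psi_{s-1}\|^2+\|(I-Q_j)\psi_T\|^2.\tag{B3}$$

The last term is present only at the levels $\ell+j$, where $t=T$. The energy vanishes exactly when (B3) does. Hence the kernel at level $t+1$ consists of the histories

$$\mathrm{hist}_t(y)=\sum_{s=0}^t|s\rangle\otimes y_s,\qquad y\in\mathcal L.$$

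At level $\ell+j$ it consists of the $\mathrm{hist}_T(y)$ with $Q_jMy=My$.

Apply Lemma 4. Put $v_x=|0\rangle\otimes x$ for $x\in\mathcal L$, and $\sigma_x=Jv_x$. Since $M$ is invertible, (a) follows.

**The gap.** The sequence expands only directions that belong to the kernel, so errors can be corrected backward in time.

Level $0$ has no constraints. At any later level, take a legal state for which (B3) is at most $1$. Let $0=t_0<t_1<\dots$ be the ends of the stages. Below, $O(\cdot)$ denotes a vector of that norm. By (S1), for $t_{i-1}\le s\le\min(t_i,t)$,

$$\psi_s=G_s\cdots G_{t_{i-1}+1}\,\psi_{t_{i-1}}+O(T).\tag{B4}$$

Let $x_i$ be the projection of $\psi_{t_i}$ onto $\mathcal L$. By (S2), (B4) and the first term of (B3),

$$\psi_{t_i}=x_i+O(T),\qquad x_i=M_ix_{i-1}+O(T).$$

Let $i_*$ be the largest index with $t_{i_*}\le t$. Choose $y\in\mathcal L$ with $y_{t_{i_*}}=x_{i_*}$. At level $\ell+j$, use $Q_jx_{i_*}$ instead, which differs from $x_{i_*}$ by at most $1$. The history of $y$ then lies in the kernel.

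Solving the recurrence for the $x_i$ backward and using (S3) gives $y_{t_i}=x_i+O(T^2)$ for all $i\le i_*$. Then (S1) and (B4) give $y_s=\psi_s+O(T^2)$ for all $s\le t$. The state is therefore at squared distance $O(T^5)$ from the kernel. So the constraint system has gap $\Omega(T^{-5})$ at every level, and Lemma 4 shows that the filtration is gapped.

**Proof of (b).** Every $h\in\mathcal H_p(K_{t-1})$ has the form $P_{t-1}Jv$ with $v\in V_{t-1}$, and then $P_th=P_tJv$. For $t=1$ we have $\Pi_1v=v$. For $2\le t\le\ell$, extending a history by one step preserves its inner product with $v$. By (B1), the extension multiplies its norm by at most $\sqrt{1+\eta^2}$. In both cases $\|\Pi_tv\|\ge(1-\eta)\|\Pi_{t-1}v\|$. Lemma 4 now gives

$$\|P_th\|\ge(1-\eta)^2\|\Pi_{t-1}v\|\ge(1-\varepsilon)\|h\|.$$

**Proof of (c).** Parametrize the kernel at level $\ell+j$ by $z=My$ in the range of $Q_j$. Then

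$$\|\Pi_{\ell+j}v_x\|=\max_{z=Q_jz\ne0}\frac{|\langle M^{-\mathsf T}x,z\rangle|}{\|\mathrm{hist}_T(M^{-1}z)\|}.$$

By (B2), this lies between $(1-\eta)\,c\,\|Q_j\Gamma x\|$ and $c\,\|Q_j\Gamma x\|$, where $c=1/(\eta2^k\sqrt W)$. Item 2 of Lemma 4 completes the proof. ∎
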